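# The Limits of Policy Improvement in Appointment Scheduling under Patient Preference and Cancellations

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman, Liu, Topaloglu and Ziya (2014) schedule appointments by applying one step of policy improvement to a static policy. We determine how much this approach can achieve when capacity $C$ and demand grow in proportion. We assume that demand exceeds capacity, overtime is unprofitable, and the show-up probability does not depend on the delay, although cancellations may. We first characterize the exact coefficient of $\sqrt C$ in the loss of the optimal policy. We then show that one step from a suitably chosen static policy asymptotically recovers more than half of the gap between the best static policy and the optimal policy. The fraction one half cannot be raised, however the starting static policy is chosen. The obstacle is that a stationary clinic can gain by alternating between days of same-day appointments and days booked entirely in advance. One step from a suitable periodic policy recovers all but an arbitrarily small part of the gap. In two further examples, a slight dependence of show-ups on the delay destroys the guarantee, and policy iteration from open access gains almost nothing until the number of steps exceeds the longest lead time.

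## 1 Introduction

A clinic can fill a day by taking bookings in advance, or it can hold its slots for same-day requests, as in open access. The two methods leave different risks. A shortfall in advance bookings is seen in time to be made up, whereas a shortfall in same-day requests is not.

Feldman, Liu, Topaloglu and Ziya (2014), henceforth FLTZ, give a model in which a clinic decides each morning which days to offer, and patients choose, cancel and fail to show up. They prove that a static policy, which ignores the current schedule, loses $O(\sqrt C)$ per day against a deterministic upper bound. Their main proposal is a heuristic that applies one step of policy improvement to a static policy of the user's choice. The heuristic does well in their simulations, but its only guarantee is the one it inherits from its starting point.

In this paper, we ask what fraction of the optimality gap of the best static policy this heuristic can recover. We let capacity and demand grow in proportion. Our standing assumptions are that demand exceeds capacity, overtime is unprofitable, and all patients who have not canceled show up with the same probability. The last assumption is the one that FLTZ use for their structural results and their experiments.

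We begin with the benchmark. The best static policy loses $\kappa\sqrt C+O(1)$ per day, where $\kappa$ is a newsvendor constant. We show that the optimal policy loses $(\kappa\gamma^*+o(1))\sqrt C$, where $\gamma^*$ is the value of a deterministic problem over periodic booking calendars. Next, we use a small linear program to select among the optimal static policies, and we prove that one improvement step from the selected policy asymptotically recovers more than half of the gap (Theorem 5).

Our main lower bound shows that one half is best possible (Theorem 7). It holds for every starting static policy, optimal or not. To see the reason, suppose that half of the patients must be booked on the same day and that advance bookings carry no last-minute risk. The loss on a day is proportional to the square root of its same-day share. Spreading same-day patients evenly leaves $\sqrt{1/2}\approx 71\%$ of the static loss, while placing all of them on alternate days leaves $50\%$. We construct clinics in which the heuristic is confined to the first outcome, up to an arbitrarily small error. Even with a three-day horizon, its loss can be an arbitrarily large multiple of the optimal loss.

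Two more examples mark the boundaries of these results. If the show-up probability of advance bookings is lower by an amount of order $1/\sqrt C$, then the recovered fraction can be arbitrarily close to zero for every starting static policy (Proposition 8). Also, additional improvement steps need not repair a poor start. With lead times up to $\tau$, the first $\tau$ steps from an optimal open access policy can remove an arbitrarily small part of the loss, although step $\tau+1$ removes almost all of it (Theorem 9).

Section 2 discusses earlier work and Section 3 states the model. Section 4 bounds the loss of every policy, and Section 5 proves the guarantee. Section 6 gives the examples and Section 7 concludes.

## 2 Literature Review

The model and the heuristic are due to FLTZ, who build on Liu et al. (2010). We refer to their results by the numbering in their May 2013 manuscript. We use their description of the attainable booking probabilities, which goes back to Topaloglu (2013) and Gallego et al. (2015). Wang et al. (2018) also improve a static appointment policy by using its value functions, in a finite-horizon matching model. To our knowledge, earlier work neither identifies the leading term of the optimal loss in the FLTZ model nor bounds the fraction of the gap that their heuristic recovers.

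One-step improvement is also known as rollout; see Bertsekas et al. (1997). Bertazzi (2012) and Mastin and Jaillet (2015) quantify its gain for knapsack problems. Fearnley (2010) shows that policy iteration can be exponentially slow on specially constructed decision processes. Our examples, by contrast, must be built from the primitives of the scheduling model.

The closest asymptotic analysis is that of Yan et al. (2024). For finite-horizon restless bandits, they show that policies that follow a fluid solution can be suboptimal at the square-root scale, and they close this gap when the fluid solution is unique. Our problem has an infinite horizon and a continuum of fluid solutions, and the choice among them determines the leading term of the loss. Freund and Zhao (2022) give an overbooking example in which an index policy loses a square-root amount by ignoring the variances of two nearly tied customer types. Proposition 8 uses a similar near tie.

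Two further ideas are borrowed. The benefit of concentrating variance is the pooling effect of Eppen (1979), which Hans et al. (2008) exploit in assigning surgeries to operating room days. Aiming below a target and correcting at a later stage is standard in multistage sampling; see Bartroff (2006), and see Ao et al. (2024) for the related use of walk-ins to offset cancellations.

## 3 Model Primitives

The set of lead times is $\mathcal T=\{0,\dots,\tau\}$ with $\tau\ge1$. Each morning, the clinic observes its schedule and picks a distribution $h$ over subsets of $\mathcal T$. A Poisson number of requests with mean $\lambda$ then arrives. Each patient is independently shown a set $S$ drawn from $h$. She books lead time $j\in S$ with probability $P_j(S)=v_j/(1+\sum_{k\in S}v_k)$, where $v_j>0$, and otherwise leaves.

Cancellations come next. A patient who booked $i$ days ago with lead time $j\ge i$ keeps her appointment today with probability $r_{ij}\in(0,1]$, independently of everything else. She is therefore retained to the end with probability $\bar r_j=r_{0j}\cdots r_{jj}$. FLTZ take $r_{ij}$ to be nonincreasing in $j$, and all of our examples satisfy this condition.

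Let $R_d$ be the number of patients retained for day $d$. Each shows up with probability $s\in(0,1]$ and then pays 1. The clinic pays $\theta[R_d-C]^+$, where $C$ is an integer and $\theta>s$. Given $R_d$, the expected profit is $sC-\ell(R_d-C)$, where
$$\ell(u)=s\,u^-+(\theta-s)\,u^+ .$$
The function $\ell$ is subadditive and $\theta$-Lipschitz, and $\ell(u)\ge c|u|$ with $c=\min\{s,\theta-s\}$.

We set $\lambda=\Lambda C$ and let $C\to\infty$ with all other parameters fixed. We describe an action by $y_j=\Lambda\bar r_j\sum_{S\ni j}h(S)P_j(S)$. The numbers of bookings at the different lead times are then independent Poisson variables with means $Cy_j/\bar r_j$. The proof of Proposition 1 in FLTZ shows that the attainable booking probabilities are exactly the vectors $x\ge0$ with $x_j/v_j\le1-\sum_kx_k$ for all $j$. Hence the action set is
$$\mathcal Y=\{y\ge0:\|y\|\le1\},\qquad \|y\|=\frac1\Lambda\Big(\sum_j\frac{|y_j|}{\bar r_j}+\max_j\frac{|y_j|}{v_j\bar r_j}\Big).$$
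By *demand exceeds capacity*, we mean that some $y\in\mathcal Y$ has $\sum_jy_j>1$. The deterministic upper bound of FLTZ then equals $sC$. By perturbing and rescaling such a vector, we fix $y^\circ$ with positive entries, $\sum_jy^\circ_j=1$ and $\|y^\circ\|<1$.

A policy chooses $y_t\in\mathcal Y$ on each day $t\ge1$, possibly using the whole history. The schedule starts empty, and we put $y_t=0$ for $t\le0$. For a random sequence $(A_d)$, we write $\langle A\rangle=\limsup_n\frac1n\sum_{d=1}^n\mathbb E A_d$. The *loss* of a policy $\pi$ is $L(\pi)=\langle\ell(R-C)\rangle$. We let $L^{\rm opt}$ be its infimum over all policies and $L^{\rm stat}$ its minimum over static policies, which use the same action every day.

## 4 Cyclic Model

In this section, we bound the loss of every policy by the value of a deterministic problem.

### 4.1 The Cost of Uncertainty

Let $\Phi$ be the standard normal distribution function, $\beta=\Phi^{-1}(s/\theta)$ and $\kappa=\theta\,\Phi'(\beta)$. The next lemma, proved in the appendix, says that one standard deviation of load costs $\kappa$.

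**Lemma 1.** *Let $R$ be a finite sum of independent Bernoulli and Poisson variables, with mean $\mu$ and variance $\sigma^2$. For every $\sigma_0\ge0$,*
$$\kappa\sigma-\theta\le\mathbb E\,\ell(R-C)\le\kappa\sigma_0+\theta\big(1+|\sigma-\sigma_0|+|\mu-C-\beta\sigma_0|\big).$$

Under a static policy $y$, the load after the first $\tau$ days is Poisson with mean $\alpha=C\sum_jy_j$. The derivative of the loss in $\alpha$ is $\theta\,\mathbb P\{\mathsf{Pois}(\alpha)\ge C\}-s$, which is increasing and has a unique root $\alpha^*$. Comparison with $\alpha=C$ gives $c|\alpha^*-C|\le\theta\sqrt C$. For large $C$, the optimal static policies are therefore all $y\in\mathcal Y$ with $\sum_jy_j=\alpha^*/C$. Applying Lemma 1 at $\alpha^*$ and at $C+\beta\sqrt C$ gives
$$L^{\rm stat}=\kappa\sqrt C+O(1).\tag{1}$$

A dynamic policy cannot react to same-day arrivals or to cancellations on the day of service. Accordingly, we put $q_0=1$ and $q_j=1-r_{jj}$ for $j\ge1$, and define
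$$m_d=\sum_jy_{d-j,j},\qquad w_d=\sum_jq_j\,y_{d-j,j},\qquad \hat z_{t,j}=\sum_{i>j}y_{t+j-i,i}.$$
In units of $C$, these are the planned load of day $d$, the planned variance remaining on its morning, and the load planned for day $t+j$ before day $t$.

To describe their realized counterparts, let $\mathcal F_t$ be the history up to and including the choice of $y_t$, and let $\sigma_d^2=\operatorname{Var}(R_d\mid\mathcal F_d)$. Among the patients booked for day $t+j$ on the morning of day $t$, let $B_{t,j}$ be the number who will be retained, and put $z_{t,j}=\mathbb E[B_{t,j}\mid\mathcal F_t]/C$.

We write $A=O_4(a)$ if $\mathbb E|A|^4\le Ka^4$ with $K$ independent of $C$, the day and the policy. Given the history on its booking day, the part of a cohort that survives to any later time is Poisson with mean at most $\Lambda C$. Its fourth central moment is thus $O(C^2)$. Summing over at most $\tau+1$ cohorts, we obtain
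$$z_{t,j}-\hat z_{t,j},\quad R_d/C-m_d,\quad \sigma_d^2/C-w_d\ =\ O_4(C^{-1/2}).\tag{2}$$
We apply Lemma 1 conditionally on $\mathcal F_d$ and use $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$. Together with $\ell(u)\ge c|u|$, this shows that every policy satisfies
$$\mathbb E\,\ell(R_d-C)\ge\kappa\sqrt C\;\mathbb E\sqrt{w_d}-O(C^{1/4}),\qquad \mathbb E\,\ell(R_d-C)\ge cC\,\mathbb E|m_d-1|-O(\sqrt C).\tag{3}$$
In particular, a policy with loss $O(\sqrt C)$ has $\langle|m-1|\rangle=O(C^{-1/2})$.

### 4.2 Calendars

A *calendar* is a deterministic periodic sequence $(y_t)_{t\in\mathbb Z}$ in $\mathcal Y$ with $m_d=1$ for all $d$. It is *interior* if all of its entries are positive and $\|y_t\|<1$ for all $t$. Using $\operatorname{avg}$ for the average over a period, we define
$$\gamma(y)=\operatorname{avg}\sqrt{w_d},\qquad \gamma^*=\inf_{\text{calendars }y}\gamma(y),\qquad \varphi^*=\min\Big\{\sum_jq_jy_j:y\in\mathcal Y,\ \sum_jy_j=1\Big\}.$$
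The last problem is a linear program, and we have
$$\varphi^*\le\gamma^*\le\sqrt{\varphi^*}<1.\tag{4}$$
For the first inequality, the average action of a calendar is feasible for the linear program, with value $\operatorname{avg}w_d$. This is at most $\gamma(y)$ because $w_d\le1$. The second inequality uses calendars of period one, and the third uses $y^\circ$ and $q_1<1$.

The actions of a good policy satisfy $m_d=1$ only approximately, and they may miss badly on rare days. The next lemma, also proved in the appendix, repairs such a sequence.

**Lemma 2.** *For each $\eta\in(0,1)$, there is a constant $K_\eta$ with the following property. For every periodic sequence $y$ in $\mathcal Y$, some interior calendar $\tilde y$ satisfies*
$$\gamma(\tilde y)\le\operatorname{avg}\sqrt{w_d}+\sqrt\eta+K_\eta\operatorname{avg}|m_d-1|.$$

**Proposition 3.** *We have $L^{\rm opt}\ge(\kappa\gamma^*-o(1))\sqrt C$.*

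*Proof.* By (1), it suffices to consider a policy $\pi$ with $L(\pi)\le2\kappa\sqrt C$. On each sample path, extend $y_1,\dots,y_n$ periodically. Among days $1,\dots,n$, this changes the bounded quantities $m_d$ and $w_d$ only for $d\le\tau$. Apply Lemma 2, take expectations and let $n\to\infty$. By (3),
$$\gamma^*\le\langle\sqrt w\rangle+\sqrt\eta+K_\eta\langle|m-1|\rangle\le\frac{L(\pi)}{\kappa\sqrt C}+\sqrt\eta+O(C^{-1/4})+K_\eta\,O(C^{-1/2}).$$
The result follows by letting $C\to\infty$ and then $\eta\to0$. □

## 5 Dynamic Model

### 5.1 Policy Improvement Heuristic

The heuristic in Section 5.2 of FLTZ chooses the best action for today, supposing that a base policy will be followed from tomorrow on. Their base is static. We also allow any periodic sequence $\bar y$ in $\mathcal Y$. Let $b_{t,j}=\sum_{i<j}\bar y_{t+j-i,i}$ be the load that the base adds to day $t+j$ after day $t$. The heuristic chooses $y_t$ to minimize $\sum_jG_{t,j}(y_j)$ over $\mathcal Y$, where
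$$G_{t,j}(a)=\mathbb E\big[\ell\big(B_{t,j}+\mathsf{Pois}(Ca+Cb_{t,j})-C\big)\,\big|\,\mathcal F_t\big].$$
Ties are broken by any fixed rule. The function $G_{t,j}$ is convex, since its derivative is $C(\theta\,\mathbb P\{B_{t,j}+\mathsf{Pois}(Ca+Cb_{t,j})\ge C\mid\mathcal F_t\}-s)$.

The deterministic version of the objective is
$$F_t(y)=\sum_j\ell(z_{t,j}+y_j+b_{t,j}-1).$$
The variance of the load in $G_{t,j}$ is at most its mean. Hence $G_{t,j}(y_j)/C$ is within $\theta\sqrt{(z_{t,j}+y_j+b_{t,j})/C}$ of term $j$ of $F_t(y)$. It follows that
$$F_t(y_t)\le\min_{y\in\mathcal Y}F_t(y)+\xi_t,\qquad \xi_t=O_4(C^{-1/2}),\tag{5}$$
uniformly over bases, where $\xi_t\ge0$ is $\mathcal F_t$-measurable.

In the next proposition, we show that the heuristic follows an interior calendar and corrects all the noise that can be corrected. The difficulty is that the days compete for the same requests, so a shortfall on one day could be passed to later days indefinitely.

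**Proposition 4.** *Fix an interior calendar $\bar y$, and use the base $\rho_C\bar y$ with $\rho_C=1+O(C^{-1/2})$. Then the heuristic has loss at most $\kappa\gamma(\bar y)\sqrt C+O(1)$, and its actions satisfy $\langle|y-\bar y|_1\rangle=O(C^{-1/2})$.*

*Proof.* We define $b_{t,j}$ and $F_t$ from $\bar y$ itself, which increases $\xi_t$ in (5) by only $O(C^{-1/2})$. Choose $\zeta>0$ such that $\bar y_t+[-2\zeta,2\zeta]^{\tau+1}\subset\mathcal Y$ for all $t$. Put $A=c\zeta$, $U_t=F_t(\bar y_t)$ and $W_t=F_t(y_t)$.

Move each coordinate of $\bar y_t$ toward the zero of its term in $F_t$, stopping there or after distance $\zeta$. Either all terms vanish or their sum falls by at least $A$. Thus (5) gives $W_t\le[U_t-A]^++\xi_t$.

For $j<\tau$, we have $b_{t,j+1}=\bar y_{t+1,j}+b_{t+1,j}$. Also, term $\tau$ of $U_{t+1}$ is zero because $\bar y$ is a calendar. Comparing term $j$ of $U_{t+1}$ with term $j+1$ of $W_t$, we get
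$$U_{t+1}\le[U_t-A]^++\chi_t,\qquad \chi_t=\xi_t+\theta\sum_{j<\tau}|z_{t+1,j}-z_{t,j+1}-y_{t,j+1}|.$$
By (2), $\chi_t=O_4(C^{-1/2})$. With $H_t=[U_t-A/2]^+$, the recursion implies
$$H_{t+1}\le H_t-\min\{H_t,A/2\}+[\chi_t-A/2]^+.$$
The last term has mean $O(C^{-2})$. Summing over $t$ yields $\langle\mathbf 1(U>A)\rangle=O(C^{-2})$.

Call day $t$ *good* if $U_{t-1}\le A$ and $\chi_{t-1}+\xi_t\le A$. This event belongs to $\mathcal F_t$, and the long-run frequency of the other days is $O(C^{-2})$. On a good day, $U_t\le\chi_{t-1}\le A$ and $W_t\le\xi_t$, so
$$c\,|y_t-\bar y_t|_1\le U_t+W_t\le\chi_{t-1}+\xi_t\le c\zeta .$$
Since actions are bounded, this proves the second claim. Let $\bar w_t\ge2\zeta$ be the value of $w_t$ under $\bar y$. By (2), we also obtain $\langle|\sigma^2-C\bar w|\rangle=O(\sqrt C)$.

On a good day, $y_t$ is in the interior of $\mathcal Y$. By convexity, $y_{t,0}$ then minimizes $G_{t,0}$ over $[0,\infty)$. We compare it with $a=1-z_{t,0}+\beta\sqrt{\bar w_t/C}$. This number is nonnegative for large $C$, since $1-z_{t,0}\ge\bar y_{t,0}-U_t/c\ge\zeta$. It also satisfies $|a-y_{t,0}|\le\xi_t/c+|\beta|/\sqrt C$. Under $a$, the load has mean $C+\beta\sqrt{C\bar w_t}$ and variance $\sigma_t^2+C(a-y_{t,0})$. Lemma 1 gives
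$$\mathbb E[\ell(R_t-C)\mid\mathcal F_t]=G_{t,0}(y_{t,0})\le\kappa\sqrt{C\bar w_t}+\theta+\theta\,\frac{|\sigma_t^2-C\bar w_t|+C|a-y_{t,0}|}{\sqrt{C\bar w_t}}.$$
Good days therefore contribute at most $\kappa\gamma(\bar y)\sqrt C+O(1)$ to the loss. Since $\mathbb E\,\ell(R_t-C)^2=O(C^2)$, the other days contribute $O(1)$ by the Cauchy–Schwarz inequality. □

### 5.2 Performance Guarantee

Let $L^{\rm imp}$ be the infimum of the loss of the heuristic over all *static* bases. The fraction of the gap that the heuristic can recover is
$$\Gamma=\frac{L^{\rm stat}-L^{\rm imp}}{L^{\rm stat}-L^{\rm opt}}.$$

**Theorem 5.** *Under the assumptions of Section 3, the following hold as $C\to\infty$.*

*(a) We have $L^{\rm opt}=(\kappa\gamma^*+o(1))\sqrt C$. For each $\delta>0$, the heuristic with a suitable fixed calendar as its base has loss at most $(\kappa\gamma^*+\delta)\sqrt C$ for large $C$.*

*(b) We have $L^{\rm imp}\le(\kappa\sqrt{\varphi^*}+o(1))\sqrt C$, even if the base must be an optimal static policy. Consequently,*
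$$\liminf_{C\to\infty}\Gamma\ge\frac1{1+\sqrt{\varphi^*}}>\frac12\qquad\text{and}\qquad L^{\rm imp}-L^{\rm opt}\le\Big(\frac14+o(1)\Big)L^{\rm stat}.$$

*Proof.* By Lemma 2, interior calendars come arbitrarily close to $\gamma^*$. Propositions 3 and 4 then give (a).

For (b), let $y^*$ solve the linear program for $\varphi^*$, and let $\eta\in(0,1)$. The vector $\bar y=(1-\eta)y^*+\eta y^\circ$ is an interior calendar of period one with $\gamma(\bar y)\le\sqrt{\varphi^*+\eta}$. For large $C$, the base $(\alpha^*/C)\bar y$ is an optimal static policy. Apply Proposition 4 and let $\eta\to0$. By (1) and (4), we get $\liminf\Gamma\ge(1-\sqrt{\varphi^*})/(1-\varphi^*)$. The last claim follows from $\sqrt{\varphi^*}-\varphi^*\le1/4$. □

The proof gives a simple rule. Among the optimal static policies, choose one that nearly minimizes $\sum_jq_jy_j$ and leaves some room to adjust every lead time.

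## 6 Worst-Case Examples

### 6.1 Tightness of the Guarantee

Fix $s$, $\theta>s$, $\tau\ge2$ and numbers $r,\varphi,\epsilon\in(0,1)$. Put $\Lambda_0=\varphi+(1-\varphi)/r>1$, and consider the clinic with
$$v_j=\epsilon^{-2},\quad r_{01}=r,\quad r_{0j}=\frac r{1+\epsilon}\ \ (j\ge2),\quad \Lambda=(1+\epsilon)(1+\epsilon^2)\Lambda_0,\tag{6}$$
and all other $r_{ij}$ equal to 1. Patients rarely decline a nonempty offer, and nobody cancels on the day of service. Hence $w_d=y_{d,0}$. With
$$D(y)=y_0+\frac{y_1}r+\frac{1+\epsilon}r\sum_{j\ge2}y_j,$$
we have $D(y)\le\Lambda\|y\|\le(1+\epsilon^2)D(y)$ for $y\ge0$. In particular, $\mathcal Y$ contains every $y\ge0$ with
$$\sum_{j\ge1}y_j\le r(\Lambda_0-y_0),\tag{7}$$
so demand exceeds capacity.

We give two calendars in which a fraction $\varphi$ of the days have $y_{d,0}=1$ and the others have $y_{d,0}=0$. Each shows that $\gamma^*\le\varphi$.

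First, let $\varphi=k/\tau$ for an integer $1\le k<\tau$. Choose $a_d\in\{0,1\}$ with period $\tau$ and $k$ ones per period, and set
$$y_{t,0}=a_t,\qquad y_{t,j}=(1-a_{t+j})\,\frac{r(\Lambda_0-a_t)}{\tau-k}\quad(j\ge1).$$
Then (7) holds with equality, and a day with $a_d=0$ has load $r(\tau\Lambda_0-k)/(\tau-k)=1$.

Second, let $\tau=2$ and $\varphi=1/n$ for an integer $n\ge2$. Put $g=(1-r)/n$, so that $r\Lambda_0=1-g$. Use period $n$, with $y_{0,0}=1$ and $y_{t,0}=0$ for $0<t<n$, and set
$$y_{t,2}=(n-2-t)g\ \ (0\le t\le n-2),\qquad y_{n-1,2}=1-g,\qquad y_{t,1}=1-y_{t+1,0}-y_{t-1,2}.$$
All entries are nonnegative and all loads equal 1. The sum $y_{t,1}+y_{t,2}$ is $1-g-r$ for $t=0$ and $1-g$ for $0<t<n$, so (7) holds.

In the next lemma, we show that no static base leads the heuristic to such a pattern. A base with many same-day patients makes the heuristic reserve room for them every day. A base with few makes it spend its requests on tomorrow, so it never builds the stock of bookings that the pattern needs.

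**Lemma 6.** *In the clinic (6), the heuristic with any static base satisfies*
$$\big\langle[\varphi-w]^+\big\rangle\le K\big(\epsilon+\langle|m-1|\rangle\big)+O(C^{-1/2}).$$
*Here $K$ depends only on $r$ and $\varphi$, and the last term is uniform over bases.*

*Proof.* Let $p_d=m_d-y_{d,0}$ be the load planned in advance, and let $e_d=p_d-(1-\varphi)$. Since $\varphi-w_d=e_d+1-m_d$, it suffices to bound $\langle e^+\rangle$. The base $\bar y$ has $b_{t,1}=\bar y_0$ and $b_{t,j}\ge\bar y_0$ for $j\ge1$.

*Case 1: $\bar y_0\ge\varphi$.* For $j\ge1$, reduce $y_{t,j}$ by $\mu=\min\{y_{t,j},[z_{t,j}+y_{t,j}+\varphi-1]^+\}$. This is feasible and lowers $F_t$ by $(\theta-s)\mu$. By (5),
$$z_{t,j}+y_{t,j}\le\max\{z_{t,j},1-\varphi\}+\xi_t/(\theta-s).$$
Follow one service day from $j=\tau$, where $z_{t,\tau}=0$, down to $j=1$. Using (2) at each step, we get $e_d^+=O_4(C^{-1/2})$.

*Case 2: $\bar y_0<\varphi$.* Let $f_t=\sum_{j\ge2}y_{t,j}$ and $\mu=\min\{f_t,[1-\bar y_0-z_{t,1}-y_{t,1}]^+\}$. We modify $y_t$ in three steps.

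1. Add $\mu$ to coordinate 1. This lowers $F_t$ by $s\mu$.
2. Remove a total of $\mu/(1+\epsilon)$ from the coordinates $j\ge2$. This restores the value of $D$ and raises $F_t$ by at most $s\mu/(1+\epsilon)$.
3. Divide the vector by $1+\epsilon^2$. This puts it in $\mathcal Y$ and raises $F_t$ by at most $s\epsilon^2\Lambda$.

By (5), $s\mu\epsilon/(1+\epsilon)\le s\epsilon^2\Lambda+\xi_t$. Since $p_{t+1}=\hat z_{t,1}+y_{t,1}$ and $\bar y_0<\varphi$, it follows from (2) that
$$\min\{f_t,e_{t+1}^-\}\le2\Lambda\epsilon+O_4(C^{-1/2}).\tag{8}$$

Consider the bounded stock of future bookings $I_t=\sum_{j\ge1}\hat z_{t,j}$. Its increment is $I_{t+1}-I_t=f_t-\hat z_{t,1}\le f_t$. Because $D(y_t)\le\Lambda$, we also have
$$I_{t+1}-I_t=\sum_{j\ge1}y_{t,j}-p_{t+1}\le r(\Lambda-y_{t,0})-p_{t+1}\le X_t-e_{t+1},$$
where $X_t=re_t^++(\Lambda-\Lambda_0)+|m_t-1|\ge0$. For either sign of $e_{t+1}$, these two bounds give
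$$I_{t+1}-I_t+e_{t+1}^+\le X_t+\min\{f_t,e_{t+1}^-\}.$$
Summing over $t$ and using (8), we obtain
$$(1-r)\langle e^+\rangle\le(\Lambda-\Lambda_0)+2\Lambda\epsilon+\langle|m-1|\rangle+O(C^{-1/2}).$$
The first two terms on the right total at most $11\Lambda_0\epsilon$. □

**Theorem 7.** *Fix $s$, $\theta>s$ and $\delta>0$. For each statement below, there is a clinic satisfying the assumptions of Section 3 in which the statement holds for all large $C$.*

*(a) $\Gamma\le\frac12+\delta$.*

*(b) $\tau=2$ and $L^{\rm imp}\ge L^{\rm opt}/\delta$.*

*(c) $\tau=2$ and $L^{\rm imp}-L^{\rm opt}\ge(\frac14-\delta)L^{\rm stat}$.*

*Proof.* In the clinic (6), consider any static base for which the heuristic loses at most $2\kappa\sqrt C$. By (3), $\langle|m-1|\rangle=O(C^{-1/2})$. We combine Lemma 6 and (3) with the inequality $\sqrt w\ge\sqrt\varphi-[\varphi-w]^+/\sqrt\varphi$ to obtain
$$L^{\rm imp}\ge\big(\sqrt\varphi-K\epsilon/\sqrt\varphi-o(1)\big)\kappa\sqrt C .$$
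Whenever one of our two calendars applies, Theorem 5 gives $L^{\rm opt}\le(\varphi+o(1))\kappa\sqrt C$.

For (a), take $\varphi=1-1/\tau$ with $\tau$ large, so that $(1-\sqrt\varphi)/(1-\varphi)$ is close to $1/2$. For (b), take $\tau=2$ and $\varphi=1/n$ with $n$ large. For (c), take $\tau=2$ and $\varphi=1/4$. In each case, choose $\epsilon$ small afterward. □

Lemma 6 uses the heuristic only through (5). Thus Theorem 7 also applies to the simplified heuristic of FLTZ, which replaces the binomial variables by Poisson variables with the same means.

### 6.2 Delay-Dependent Show-up Probabilities

The next example relaxes the assumption of a common show-up probability. Unlike our other examples, it has a behavioral parameter that varies with $C$. We continue to measure the loss from $sC$, which remains the deterministic bound.

**Proposition 8.** *In the clinic (6) with $\tau=2$ and $\varphi=1/4$, let retained same-day patients show up with probability $s$ and all other retained patients with probability $s-2\kappa/(3\sqrt C)$. Then $\limsup_{C\to\infty}\Gamma\le8K\epsilon$, where $K$ is as in Lemma 6.*

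*Proof.* The expected loss on day $d$ gains the term $\frac23\kappa\sqrt C\,\mathbb Ep_d$. Open access avoids this term, so (1) still holds.

Mix the second calendar above with a small weight on $y^\circ$, and use the policy that Proposition 4 gives for the original clinic. Its actions follow the calendar. Letting the weight tend to zero, we obtain
$$L^{\rm opt}\le\Big(\frac14+\frac23\cdot\frac34+o(1)\Big)\kappa\sqrt C=\Big(\frac34+o(1)\Big)\kappa\sqrt C.$$

The objective of the heuristic changes by $O(\sqrt C)$, apart from terms that do not depend on the action. Hence (5) and Lemma 6 remain valid. For all $w\ge0$, we have
$$\sqrt w+\tfrac23[1-w]^+\ge1-2[\tfrac14-w]^+.$$
On $[\frac14,1]$, this holds because the left side is concave and equals 1 at both ends. Below $\frac14$ it follows from $\sqrt w\ge2w$, and above 1 it is immediate. Since $p_d\ge[1-w_d]^+-|m_d-1|$, the argument of Theorem 7 gives $L^{\rm imp}\ge(1-2K\epsilon-o(1))\kappa\sqrt C$. Substituting the two bounds into $\Gamma$ proves the result. □

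### 6.3 Further Improvement Steps

We return to a common show-up probability and consider exact policy iteration. Fix $\tau\ge2$, any preference weights, and numbers $1>q_2>\dots>q_\tau>0$. Set $r_{ij}=1$ for $i\le1$ and $r_{ij}=1-q_i$ for $i\ge2$, so that cancellations depend only on the age of a booking and may occur on the day of service. Take $\Lambda$ large enough that $[0,2]^{\tau+1}\subset\mathcal Y$.

Let $\pi_0$ be open access, with action $(\alpha^*/C,0,\dots,0)$. It is an optimal static policy of the form given in Corollary 3 of FLTZ. Let $\pi_{n+1}$ be the exact one-step improvement of $\pi_n$ in every state, with ties broken by the lexicographically smallest action.

**Theorem 9.** *In this clinic, as $C\to\infty$,*
$$L(\pi_1)=L^{\rm stat},\qquad L(\pi_n)=(\sqrt{q_\tau}+o(1))L^{\rm stat}\ \ (2\le n\le\tau),\qquad L(\pi_{\tau+1})=L^{\rm opt}=o(L^{\rm stat}).$$

With $q_\tau$ close to 1, almost all of the gain arrives at the last step. The best plan is to fill each day one day ahead. However, an iterate declines to book at lead time $j$ only after its predecessor has stopped filling the day at lead time $j-1$. The correction therefore moves outward by one day per step. We give the proof in the appendix.

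## 7 Conclusion

For large clinics with excess demand, unprofitable overtime and a common show-up probability, the FLTZ heuristic with its best static base recovers exactly one half of the gap in the worst case. A periodic base recovers essentially all of it. Periodicity is of no use without feedback, because every schedule of offers fixed in advance produces Poisson loads. With feedback, it can reduce the loss by an arbitrarily large factor, even though demand is stationary.

Several questions remain. Our results are asymptotic, and the tight examples use large preference weights, so we do not know the size of these effects in small clinics. We characterize $\gamma^*$ but give no efficient method for computing it. Finally, Theorem 9 concerns one starting policy. It is open whether two steps from the best static base guarantee a fraction larger than one half.

## A Appendix: Omitted Results

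### A.1 Proof of Lemma 1

Let $N$ be standard normal. The derivative of $\mathbb E\,\ell(x+N)$ in $x$ is $\theta\Phi(x)-s$. Its minimum is therefore attained at $x=\beta$, where it equals $\kappa$.

Goldstein (2010) shows that if $X_1,\dots,X_n$ are independent and centered, with total variance $\sigma^2>0$, then the Wasserstein distance between $\sum_iX_i/\sigma$ and $N$ is at most $\sigma^{-3}\sum_i\mathbb E|X_i|^3$. A centered Bernoulli variable has $\mathbb E|X_i|^3\le\operatorname{Var}X_i$, and a Poisson law is a Wasserstein limit of binomial laws. Hence
$$|\mathbb E\,\ell(R-C)-\mathbb E\,\ell(\mu-C+\sigma N)|\le\theta,$$
which also holds trivially when $\sigma=0$. The lower bound follows from the positive homogeneity of $\ell$. The upper bound follows by comparing $\mu-C+\sigma N$ with $\sigma_0(\beta+N)$. □

### A.2 Proof of Lemma 2

Choose $\delta\in(0,\eta]$ so small that
$$\frac{1-\omega+\tau\delta}{1-\delta}+(\omega+\tau\delta)\|y^\circ\|<1\qquad\text{for all }\omega\in[\eta,1].$$
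This is possible because at $\delta=0$ the left side is at most $1-\eta(1-\|y^\circ\|)$.

Call day $d$ *short* if $m_d<1-\delta$. Let $\Delta_d$ be the distance from $d$ to the nearest short day, or infinity if there is none. Put $\omega_d=\max\{\eta,1-\delta\Delta_d\}$ and
$$\tilde y_{d-j,j}=(1-\omega_d)\frac{y_{d-j,j}}{m_d}+\omega_d\,y_j^\circ,$$
where the first term is zero on short days. This sequence is periodic, its entries are positive and its loads equal 1. Since $|\omega_{t+j}-\omega_t|\le\tau\delta$, we have, coordinate by coordinate,
$$\tilde y_t\le\frac{1-\omega_t+\tau\delta}{1-\delta}\,y_t+(\omega_t+\tau\delta)\,y^\circ .$$
Thus $\|\tilde y_t\|<1$, and $\tilde y$ is an interior calendar.

If $\omega_d=\eta$, then $\tilde w_d\le w_d+\eta$. Otherwise, $d$ is within $1/\delta$ of a short day, and we use $\tilde w_d\le1$. The fraction of short days is at most $\operatorname{avg}|m_d-1|/\delta$. The result follows with $K_\eta=(1+2/\delta)/\delta$. □

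### A.3 Proof of Theorem 9

*Reduction to one service day.* The state $x$ of a service day lists its surviving bookings by lead time. Let $z^{(i)}$ be the expected number that will be retained among those with lead time $i$, divided by $C$. Put $z=\sum_iz^{(i)}$ and $u=\sum_iq_iz^{(i)}$. Call a policy *separable* if its action for the day $j$ days ahead depends only on $j$ and the state of that day.

The policy $\pi_0$ is separable. Suppose that $\pi_n$ is separable, and let $J_n(j,x)$ be its expected loss on a day that is $j$ days ahead and in state $x$. Let $Q_n(j,x,a)$ be the same quantity when the first action is replaced by $a$. Later days are unaffected by today's action, so the improvement step minimizes $\sum_jQ_n(j,x_j,y_j)$ over $\mathcal Y$.

Assume inductively that $J_n\le J_0$. Subadditivity of $\ell$ and the inequality $\ell(\cdot)\ge(\theta-s)(\cdot)$ give
$$J_0(j,x)\le(\theta-s)Cz+\theta\sqrt C,\qquad Q_n(j,x,a)\ge(\theta-s)C(z+a-1).$$
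The function $Q_n$ is continuous in $a$, and its minimum is at most $J_n$. For large $C$, all of its minimizers over $a\ge0$ therefore lie in $[0,2]$. The constraint $y\in\mathcal Y$ can thus be dropped, and $\pi_{n+1}$ is separable. Induction on $j$ gives $J_{n+1}\le\min_aQ_n\le J_n$, which completes the induction on $n$.

*The first and last steps.* For $j\ge1$, the derivative of $Q_0(j,x,a)$ is at least $C(\theta\,\mathbb P\{\mathsf{Pois}(Ca+\alpha^*)\ge C\}-s)$, which is positive for $a>0$. So $\pi_1$ never books ahead. From an empty schedule it acts like $\pi_0$, and $L(\pi_1)=L^{\rm stat}$.

By induction, $J_n(j,\cdot)$ is the optimal value function of the single-day problem whenever $j<n$. No policy can do better on any day, so $\pi_{\tau+1}$ is optimal. Since $q_1=0$ and $(0,1,0,\dots,0)\in\mathcal Y$, we have $\varphi^*=0$. Theorem 5 and (4) give $L^{\rm opt}=o(\sqrt C)$.

*Three estimates.* From now on, we measure $J_n$ and $Q_n$ in units of $\kappa\sqrt C$, and we write
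$$\Psi_q(x)=\sqrt{u+q[1-z]^+}.$$
All $o(1)$ terms are uniform over $a\in[0,2]$ and over states with $z\le M$, for each fixed $M$. On this set, the future size of every cohort is within $O_4(\sqrt C)$ of its conditional mean, as in (2). For $j,n\ge1$ and fixed $\eta>0$, we claim that
$$Q_n(j,x,a)\ge\sqrt{u+q_ja}-o(1),\tag{9}$$
$$J_1(j,x)\ge\Psi_1(x)-o(1),\tag{10}$$
$$\min_aQ_n(j,x,a)\le\Psi_{q_j}(x)+o(1)\qquad\text{if }z\le1-\eta.\tag{11}$$

For (9), the cohorts with lead times at least $j$ leave variance $C(u+q_ja)+O_4(\sqrt C)$ on the morning of service. Later bookings only add to it, so Lemma 1 applies.

For (10), the only nonzero action of $\pi_1$ is its same-day action $a_0$. As in (3), $J_1(j,x)\ge\mathbb E\sqrt{u+a_0}-o(1)$. Also as in (3), either $J_1(j,x)\ge\Psi_1(x)$ or $\mathbb E|z+a_0-1|=O(C^{-1/2})$. Both cases give (10).

For (11), it suffices to take $n=1$, since $Q_n\le Q_1$. Write $\Psi=\Psi_{q_j}(x)$ and use $a=1-z-C^{-1/4}$. On the morning of service, $z$ has become $z'=1-C^{-1/4}+O_4(C^{-1/2})$. The same-day action of $\pi_1$ is optimal, so it does at least as well as $[1-z'+\beta\Psi/\sqrt C]^+$. Under this action, the conditional variance of the load is $C(\Psi^2+O_4(C^{-1/4}))$. Its conditional mean differs from $C+\beta\Psi\sqrt C$ by $C[1-z'+\beta\Psi/\sqrt C]^-$. By the fourth moment bound, this difference has expectation $O(C\cdot C^{-2}\cdot C^{3/4})=o(1)$. Lemma 1 with $\sigma_0=\Psi\sqrt C$ gives (11).

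*The intermediate steps.* We prove by induction on $n$ that
$$J_n(j,x)\ge\Psi_{q_j}(x)-o(1)\qquad(2\le n\le j\le\tau).\tag{12}$$
Put $q'=1$ if $n=2$ and $q'=q_{j-1}$ otherwise, so that $q'>q_j$. By (10) or the induction hypothesis, $J_{n-1}(j-1,\cdot)\ge\Psi_{q'}-o(1)$. Action $a$ moves $(z,u)$ to $(z+a,u+q_ja)+O_4(C^{-1/2})$. Since losses are nonnegative and the next state has $z\le M+3$ with probability $1-o(1)$, we get
$$Q_{n-1}(j,x,a)\ge\sqrt{u+q_ja+q'[1-z-a]^+}-o(1).$$

Let $a$ be the action of $\pi_n$, which minimizes the left side. If $z\le1-\eta$, then comparison with (11) gives $(q'-q_j)[1-z-a]^+=o(1)$. Hence $a\ge1-z-o(1)$, and (9) gives (12). If $z>1-\eta$, then (9) directly gives $J_n(j,x)\ge\Psi_{q_j}(x)-\sqrt\eta-o(1)$. As $\eta$ is arbitrary, (12) follows.

Finally, every service day enters the horizon empty, so $L(\pi_n)=\kappa\sqrt C\,J_n(\tau,0)$. By (12), (11) and $J_n\le\min_aQ_{n-1}$, we have $J_n(\tau,0)=\sqrt{q_\tau}+o(1)$ for $2\le n\le\tau$. Together with (1), this completes the proof. □
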